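# A Central Limit Theorem for Deep Convolutional Networks with Filter Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convolutional network in which every layer applies the same filter bank and merges the responses by a pointwise $p$-norm. If the Bessel bound is one and constants are reproduced, this network has Lipschitz constant one at every depth. We ask what it computes when the depth $n$ is large, and we show under nondegeneracy conditions that the output is a Gaussian. For Parseval frames, only the norm of the input is remembered. For Bessel sequences that lose energy away from the zero frequency, the output of every localized input decays exactly like $n^{-\beta}$. The exponent is not universal. We give a formula for it in terms of the first two moments of the filters, and every value in $(0,d/4]$ occurs.

## 1. Introduction

A layer of a convolutional network filters its input and often merges the resulting channels. In [1], Balan, Singh and Zou model the merging by a pointwise $p$-norm and bound the Lipschitz constant by a product of weighted Bessel bounds. The estimate is refined in [17]. When the Bessel bounds equal one, arbitrarily many layers can be stacked without losing stability. It is then natural to ask what a very deep stack does to a fixed signal.

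For scattering networks, where channels are never merged, deep layers have been studied through their energy. Mallat [13] proves that it tends to zero for admissible wavelets. Exponential rates are obtained in [8, 15], and arbitrarily slow decay is exhibited in [10]. Getter [11] proves decay for every Parseval bank whose low-pass filter has nonzero mean, with a polynomial upper bound on Sobolev inputs. Wiatowski and Bölcskei [16] show that deep features become translation invariant if the product of the subsampling factors tends to infinity. These results are inequalities and do not identify the deep signal. For the aggregated network we find its shape and its exact order of magnitude, and we obtain invariance without subsampling.

Two other lines of work are close to ours. Powers of a single linear filter obey local limit theorems [9], and the classical central limit theorem has been used to explain Gaussian receptive fields [12]. The linear diffusive rate of decay in $L^2$ is $n^{-d/4}$, and we shall see that aggregation changes it. On the nonlinear side, Chatterjee [6] and Chatterjee and Souganidis [7] prove that growth rules which are monotone, at least near flat profiles, converge to the deterministic KPZ equation. They take slowly varying initial data and bounded intervals of rescaled time. The logarithm of our signal is governed by an equation of that type. Our layers, however, need not be monotone, even on positive functions, and our input is fixed and may be rough. We must therefore control the evolution across all scales.

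Section 2 introduces the network and proves the limit theorem for Parseval frames. Section 3 treats Bessel sequences with loss, for all $1\le p\le\infty$ and without symmetry assumptions. Section 4 computes the exponent in examples, including the Haar filters of [1].

## 2. Aggregated Network

Signals and filters are real. We write $\hat f(\omega)=\int_{\mathbb R^d} f(x)e^{-2\pi i\omega\cdot x}dx$ and $T_yf=f(\cdot-y)$. The centered Gaussian density with covariance $tI$ is $\gamma_t$, and $|\cdot|$ denotes the Euclidean or $\ell^2$ norm.

Fix $1\le p\le\infty$ and filters $g_1,\dots,g_L$ with bounded Fourier transforms. We allow $L=\infty$ when $p\ge2$. One layer is the map

$$Sf=\Big(\sum_{l}|f*g_l|^p\Big)^{1/p},$$

with a maximum when $p=\infty$. The output at depth $n$ is $u_n=S^nf$.

Let $c_p=L^{1/p-1/2}$ for $p<2$ and $c_p=1$ for $p\ge 2$. Put $G=c_p(g_l)_l$ and $\mathcal N(y)=c_p^{-1}\|y\|_{\ell^p}$. Then $Sf=\mathcal N(f*G)$ and $\mathcal N(y)\le|y|$. The weighted Bessel bound of [1, Theorem 3.2] is $\sup|\hat G|^2$. When it is at most one,

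$$\|Sf-Sh\|_2\le\|S(f-h)\|_2\le\|f-h\|_2. \tag{2.1}$$

We call the layer *critical* if $\hat G:\mathbb R^d\to\ell^2$ is continuous, is $C^3$ near $0$, and satisfies

$$|\hat G|\le1,\qquad \|(\hat g_l(0))_l\|_{\ell^p}=1.$$

The last condition says that positive constants are reproduced. For a critical layer, $e=\hat G(0)$ is a real vector with $\mathcal N(e)=|e|=1$. The *low-pass part* $\phi$ of the bank is defined by $\hat\phi=\langle\hat G,e\rangle$, and $Q$ is the orthogonal projection onto $e^\perp$.

Let $M_j=\int x_jG$ and $M_{jk}=\int x_jx_kG$, defined in general through the derivatives of $\hat G$ at $0$. Set

$$b_j=\langle M_j,e\rangle,\qquad A_{jk}=\langle M_{jk},e\rangle-b_jb_k,\qquad B^0_{jk}=\langle M_j,M_k\rangle-b_jb_k,$$

$$B=\kappa B^0,\qquad \kappa=\begin{cases}p-1,&1\le p\le2,\\0,&p>2.\end{cases}$$

Thus $b$ and $A$ are the mean and covariance of $\phi$. Taylor's formula gives

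$$|\hat G(\omega)|^2=1-4\pi^2\,\omega\cdot(A-B^0)\omega+O(|\omega|^3). \tag{2.2}$$

Since $B^0$ is the Gram matrix of the vectors $QM_j$, we have $0\le B\le B^0\le A$.

**Theorem 2.1.** *Consider a critical layer with $p=2$ and $|\hat G|\equiv1$. Suppose that $A$ is positive definite and that $|\hat\phi(\omega)|<1$ for $\omega\ne0$. Let $\rho_n$ be the Gaussian density with mean $nb$ and covariance $nA$. Then for every $f\in L^2(\mathbb R^d)$,*

$$\big\|S^nf-\|f\|_2\sqrt{\rho_n}\big\|_2\longrightarrow0 .$$

*In particular, $\|S^nf-S^nh\|_2\to\big|\|f\|_2-\|h\|_2\big|$ for all $f,h\in L^2(\mathbb R^d)$.*

We begin with a normalization that is used in all the proofs. Replacing $G$ by $G(\cdot+b)$ replaces $u_n$ by $u_n(\cdot+nb)$. A linear change of variables transforms $A$ and $B$ by the same congruence. When $A$ is positive definite we may therefore assume

$$b=0,\qquad A=I,\qquad B=\operatorname{diag}(\theta_1,\dots,\theta_d),\qquad 0\le\theta_1\le\dots\le\theta_d\le1 .$$

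We compare the network with positive solutions of

$$\partial_tw=\frac12\sum_{i=1}^d\mathcal L_iw,\qquad \mathcal L_iw=\partial_i^2w+\theta_i\frac{(\partial_iw)^2}{w}. \tag{2.3}$$

The first lemma holds for every $p$. By (2.1), the errors it bounds accumulate at most additively over the layers, as in the product formulas for nonexpansive maps [4].

**Lemma 2.2.** *Let $s=3$ if $p\le2$ and $s=\min(p,3)$ if $p>2$. Let $w$ be a smooth positive solution of (2.3) with $w(t)\in L^2$, and put $\Lambda=\max_{1\le k\le4}(|D_x^kw|/w)^{1/k}$. Then*

$$\|Sw(t)-w(t+1)\|_2\le C\sup_{t\le\tau\le t+1}\big\|w(\tau)\big(\Lambda(\tau)^s+\Lambda(\tau)^6\big)\big\|_2 .$$

*Proof.* We claim that for all real $y\in\ell^2$,

$$\Big|\mathcal N(e+y)-1-\langle y,e\rangle-\frac\kappa2|Qy|^2\Big|\le C|y|^s. \tag{2.4}$$

Since $s>2$, only small $y$ need to be considered.

- If $p=2$, this is the Taylor expansion of the Euclidean norm.
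- If $p<2$, the equality $\mathcal N(e)=|e|=1$ forces $|e_l|=L^{-1/2}$ for all $l$. With $y_l=e_lz_l$ we have $\mathcal N(e+y)=(L^{-1}\sum(1+z_l)^p)^{1/p}$. This equals $1+\operatorname{mean}(z)+\frac{p-1}2\operatorname{var}(z)+O(|z|^3)$, where $\operatorname{mean}(z)=\langle y,e\rangle$ and $\operatorname{var}(z)=|Qy|^2$.
- If $p>2$, the same equality forces $\pm e$ to be a coordinate vector. Then $\mathcal N(e+y)=1+\langle y,e\rangle+O(|y|^p)$, with no error when $p=\infty$.

As $\hat G$ is bounded, it differs from its second Taylor polynomial by at most $C|\omega|^3$ on all of $\mathbb R^d$. Plancherel's theorem gives

$$\|w*G-w(e+y)\|_2\le C\|D^3w\|_2,\qquad y=\frac1w\Big(-\sum_jM_j\partial_jw+\frac12\sum_{j,k}M_{jk}\partial_j\partial_kw\Big).$$

Pointwise we have $|y|\le C(\Lambda+\Lambda^2)$ and

$$\langle y,e\rangle=\frac{\Delta w}{2w},\qquad \kappa|Qy|^2=\sum_i\theta_i\frac{(\partial_iw)^2}{w^2}+O(\Lambda^3+\Lambda^4).$$

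Hence (2.4) yields $\|Sw-w-\partial_tw\|_2\le C\|w(\Lambda^s+\Lambda^6)\|_2$. Differentiating (2.3) gives $|\partial_t^2w|\le Cw\Lambda^4$, and Taylor's formula in $t$ finishes the proof. $\square$

To use this lemma we need the signal to become slowly varying. A Parseval bank damps no frequency, so this has to come from the nonlinearity. The use of a Fejér kernel and of monotone autocorrelations below follows Getter [11]. In that setting the low-pass channel is removed at each layer. Here nothing is removed, and we apply the argument to a piece of the signal selected by the direction of the response vector.

**Lemma 2.3.** *Under the hypotheses of Theorem 2.1, $\|u_n-T_yu_n\|_2\to0$ for every $y\in\mathbb R^d$.*

*Proof.* Let $v=u_n*G$, and write $v=|v|\nu$ with $|\nu|=1$. We suppress the index $n$, and all limits are taken as $n\to\infty$. Note that $|v|=u_{n+1}$ and $\|v\|_2=\|f\|_2$.

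Put $\Gamma_n(y)=\langle u_n,T_yu_n\rangle$. Since $|\hat G|\equiv1$, this equals $\langle v,T_yv\rangle$. Therefore

$$\int|v|\,|T_yv|\,|\nu-T_y\nu|^2\,dx=2\big(\Gamma_{n+1}(y)-\Gamma_n(y)\big). \tag{2.5}$$

So $\Gamma_n(y)$ is nondecreasing. It is bounded by $\|f\|_2^2$, and hence (2.5) tends to zero. By the Cauchy–Schwarz inequality, so does the same integral with $|\nu-T_y\nu|$ to the first power.

Fix $0<\eta<1/4$. Choose Lipschitz functions $\chi_1,\chi_2\ge0$ on the unit sphere with $\chi_1^2+\chi_2^2=1$, such that $\chi_1(\nu)=0$ if $|Q\nu|^2\le2\eta$ and $\chi_1(\nu)=1$ if $|Q\nu|^2\ge3\eta$. Let $z_i=\chi_i(\nu)v$. As in the IMS localization formula,

$$0\le 1-\sum_i\chi_i(\nu)\chi_i(\nu')=\frac12\sum_i|\chi_i(\nu)-\chi_i(\nu')|^2\le C|\nu-\nu'|^2 .$$

Thus for every $y$ and every bounded operator $K$ on $\ell^2$,

$$\sum_i\langle Kz_i,T_yz_i\rangle-\langle Kv,T_yv\rangle\to0. \tag{2.6}$$

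It follows that for every norm-continuous, compactly supported, operator-valued symbol $K(\omega)$,

$$\sum_i\int\langle K\hat z_i,\hat z_i\rangle\,d\omega-\int\langle K\hat v,\hat v\rangle\,d\omega\to0. \tag{2.7}$$

Indeed, for $K(\omega)=a(\omega)K_0$ with $a\in C_c^\infty$, we integrate (2.6) against a Schwartz function of $y$ and use dominated convergence. A partition of unity shows that finite sums of such symbols approximate the general one uniformly.

Let $\Pi(\omega)$ be the orthogonal projection onto $\hat G(\omega)$. Choose a Fejér kernel $F\in L^1$, with $F\ge0$, $F(0)>0$ and $\hat F\ge0$, such that $\|\Pi(\omega)-\Pi(0)\|\le\eta$ on the compact support of $\hat F$. The symbol $K=\hat F\,(I-\Pi)$ is nonnegative and annihilates $\hat v$. So (2.7) gives $\int\langle K\hat z_1,\hat z_1\rangle\to0$. Since $K\ge\hat F\,(Q-\eta I)$, we obtain

$$\limsup\int F(y)\,\big\langle(Q-\eta I)z_1,T_yz_1\big\rangle\,dy\le0 .$$

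Where $z_1\neq0$ we have $\langle(Q-\eta I)\nu,T_y\nu\rangle\ge\eta-|\nu-T_y\nu|$. The contribution of the last term tends to zero by (2.5), so

$$\int F(y)\,\big\langle|z_1|,T_y|z_1|\big\rangle\,dy\to0. \tag{2.8}$$

On the other hand, (2.6) with $K=I$ and the inequality $\Gamma_n\ge\Gamma_0$ give

$$\|z_1\|_2^2-\big\langle|z_1|,T_y|z_1|\big\rangle\le\sum_i\big(\|z_i\|_2^2-\langle z_i,T_yz_i\rangle\big)\le\|f\|_2^2-\Gamma_0(y)+o(1).$$

Average over a small ball about $y=0$ on which $F$ is bounded below, use (2.8), and then shrink the ball. This proves $\|z_1\|_2\to0$. Now $\|Qv\|_2^2\le3\eta\|f\|_2^2+\|z_1\|_2^2$, and $\eta$ is arbitrary. Hence

$$\int(1-|\hat\phi|^2)\,|\hat u_n|^2\,d\omega=\|Qv\|_2^2\to0 .$$

The measures $|\hat u_n|^2d\omega$ have mass $\|f\|_2^2$. They are tight, because their Fourier transforms $\Gamma_n\ge\Gamma_0$ are equicontinuous at $0$. Since $|\hat\phi|<1$ away from the origin, they converge weakly to $\|f\|_2^2\delta_0$. Thus $\Gamma_n(y)\to\|f\|_2^2$, which is the claim. $\square$

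*Proof of Theorem 2.1.* Assume $f\neq0$. By (2.2) all $\theta_i=1$, so (2.3) says that $w^2$ solves the heat equation. Fix $m\ge1$ and take $w(t)=(\gamma_t*u_m^2)^{1/2}$. For $a\ge1$, Jensen's inequality gives

$$\int\Big(\frac{|D^k(w^2)|}{w^2}\Big)^aw^2\le\|f\|_2^2\int\Big(\frac{|D^k\gamma_t|}{\gamma_t}\Big)^a\gamma_t=Ct^{-ka/2}\|f\|_2^2 .$$

By the chain rule, $\Lambda\le C\max_{k\le4}(|D^k(w^2)|/w^2)^{1/k}$. Taking $a=6/k$ and $a=12/k$, we see that the error in Lemma 2.2 is at most $Ct^{-3/2}\|f\|_2$ for $t\ge1$, with $C$ independent of $m$. By (2.1), for $T\ge1$ and all $j\ge0$,

$$\|u_{m+j}-w(T+j)\|_2\le\|u_m-w(T)\|_2+CT^{-1/2}\|f\|_2 .$$

As $j\to\infty$,

$$\big\|w(T+j)-\|f\|_2\sqrt{\gamma_{m+j}}\big\|_2^2\le\big\|\gamma_{T+j}*u_m^2-\|f\|_2^2\gamma_{m+j}\big\|_1\to0 .$$

Since $u_m\ge0$, we can bound $|u_m-w(T)|$ pointwise by the triangle inequality in $L^2(\gamma_T\,dy)$. Altogether,

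$$\limsup_n\big\|u_n-\|f\|_2\sqrt{\gamma_n}\big\|_2\le\Big(\int\|u_m-T_yu_m\|_2^2\,\gamma_T(y)\,dy\Big)^{1/2}+CT^{-1/2}\|f\|_2 .$$

Let $m\to\infty$, using Lemma 2.3, and then let $T\to\infty$. $\square$

**Remark 2.4.** Let $\mu$ be a probability measure with six moments and with $|\hat\mu|<1$ away from $0$. Take $g_l=e_l\mu$, where $(e_l)$ is a real orthonormal basis of $L^2(\mu)$. Then $(Sf)^2=f^2*\mu$, and Theorem 2.1 is the classical central limit theorem in total variation for $f^2*\mu^{*n}$. For a general Parseval bank there is no such linearization.

**Remark 2.5.** Theorem 2.1 makes the deep output asymptotically invariant under every norm-preserving change of the input. The hypothesis on $A$ excludes tight wavelet banks with two or more vanishing moments, for which $A=0$. We do not identify the profile in that case. Lemma 2.3 does not use $A$, so translation invariance still holds whenever $|\hat\phi|<1$ away from $0$.

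## 3. Bessel Sequences with Loss

A finite bank of integrable filters is never a Parseval frame, since $\hat G$ vanishes at infinity. We now assume that for some $c_0>0$,

$$|\hat G(\omega)|^2\le1-c_0\min(1,|\omega|^2),\qquad\int(1+|x|)^k|G(x)|\,dx<\infty\ \text{ for all }k. \tag{3.1}$$

For a finite critical bank, the first condition says that $|\hat G|$ attains its maximum only at the origin and that this maximum is nondegenerate. By (2.2), $A$ is then positive definite and all $\theta_i<1$. Define

$$\alpha=\frac12\operatorname{tr}\big(A(A+B)^{-1}\big),\qquad\beta=\alpha-\frac d4=\frac14\sum_{i=1}^d\frac{1-\theta_i}{1+\theta_i},$$

$$U_t(x)=t^{-\alpha}\exp\Big(-\frac{(x-tb)\cdot(A+B)^{-1}(x-tb)}{2t}\Big).$$

Note that $\|U_t\|_2=t^{-\beta}\|U_1\|_2$.

**Theorem 3.1.** *Consider a critical layer with $1\le p\le\infty$ that satisfies (3.1). Suppose $(1+|x|)^kf\in L^2(\mathbb R^d)$ for all $k$, and $Sf\ne0$. Then there is a constant $c(f)>0$ such that*

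$$\|S^nf-c(f)U_n\|_2=o(n^{-\beta}).$$

*In particular, for any two such inputs,*

$$n^\beta\|S^nf\|_2\to c(f)\|U_1\|_2,\qquad n^\beta\|S^nf-S^nh\|_2\to|c(f)-c(h)|\,\|U_1\|_2 .$$

Nonexpansiveness in $L^2$ is no longer enough, because the errors must now decay faster than the signal. We first find a norm in which (2.3) is nonexpansive and $U_t$ has constant size.

### 3.1 The limiting equation

We keep the normalization of Section 2 and put $r_i=1+\theta_i\in[1,2)$. For $V=\log w$, equation (2.3) is the deterministic KPZ equation

$$\partial_tV=\tfrac12\Delta V+H(\nabla V),\qquad H(P)=\tfrac12\sum_ir_iP_i^2 . \tag{3.2}$$

After multiplication by a constant, $U_t(x)=\prod_i\gamma_t(x_i)^{1/r_i}$ with one-dimensional Gaussians, and this solves (2.3). If all $r_i$ equal $r$, then $w^r$ solves the heat equation (the Hopf–Cole substitution), and $L^r$ is the right space. For unequal exponents we use mixed norms.

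Let $\|h\|_X$ be obtained by taking the $L^{r_d}$ norm in $x_d$, then the $L^{r_{d-1}}$ norm in $x_{d-1}$, and so on. Let $\|h\|_Y$ be obtained in the opposite order. Then $\|U_t\|_X=\|U_t\|_Y=1$. We also set

$$\|h\|_{N,k}=\big\|(1+|x|^2/N)^{k/2}h\big\|_2,\qquad q_R=R^{-d}q(\cdot/R),$$

where $q$ is the probability density proportional to $\exp(-\sqrt{1+|x|^2})$.

The inequalities of Hölder and Young hold for mixed norms, with the usual relation between exponents imposed in each coordinate [3]. Since $\sum_i(1/r_i-1/2)=2\beta$, the inequalities of Minkowski, Hölder and Young give, respectively,

$$\|h\|_Y\le\|h\|_X,\qquad\|h\|_X\le CN^\beta\|h\|_{N,d},\qquad\|q_R*h\|_2\le CR^{-2\beta}\|h\|_Y . \tag{3.3}$$

The following existence statement is standard.

**Lemma 3.2.** *Suppose $|D^kV_0|\le C_k$ for all $k\ge1$. Then (3.2) has a smooth solution with $V(0)=V_0$ and $|D_x^kV|\le C_k'$ for all $k\ge1$ and $t\ge0$. The constants $C'_k$ depend only on $d$ and the $C_j$.*

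*Proof.* The gradient $P=\nabla V$ should satisfy

$$P(t)=\gamma_t*\nabla V_0+\int_0^t\nabla\gamma_{t-\tau}*H(P(\tau))\,d\tau .$$

Since $\|\nabla\gamma_t\|_1=Ct^{-1/2}$, a contraction argument solves this on an interval $[0,T]$ whose length depends only on $\|\nabla V_0\|_\infty$. The derivative $D^kH(P)$ is $\nabla H(P)\cdot D^kP$ plus products of lower derivatives, so induction bounds every $D^kP$ on this interval. Set $V(t)=\gamma_t*V_0+\int_0^t\gamma_{t-\tau}*H(P(\tau))\,d\tau$.

Each $P_j$ solves $\partial_tP_j=\frac12\Delta P_j+\nabla H(P)\cdot\nabla P_j$, so $\|P_j\|_\infty$ does not increase and the solution is global. Finally, restart the integral equation at any time $t_1$ and put one derivative on $\gamma_t$. Bounds on $P(t_1),\dots,D^kP(t_1)$ then give $|D^{k+1}P(t_1+t)|\le Ct^{-1/2}$ for small $t$. Induction on $k$ makes all the bounds uniform in time. $\square$

Call a smooth positive function $w$ on $[t_0,\infty)\times\mathbb R^d$ *regular* if two conditions hold uniformly on bounded time intervals: $w$ decays faster than every power of $|x|$, and every derivative of $w$ is $O(w^{1-\varepsilon})$ for every $\varepsilon>0$. Positive powers of regular functions are regular. So are their integrals over one space variable, because

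$$\int w^{1-\varepsilon}dx_j\le\Big(\int w\,dx_j\Big)^{1-2\varepsilon}\Big(\int w^{1/2}dx_j\Big)^{2\varepsilon}.$$

This justifies the differentiations and integrations by parts below.

**Lemma 3.3.** *If $w$ and $\tilde w$ are regular solutions of (2.3), then $\|w\|_X$ and $\|w-\tilde w\|_X$ are nonincreasing in time, and $\|w\|_Y$ is nondecreasing.*

*Proof.* Let $w$ be any regular function. Fix $j$, and put $r=r_j$ and $W=(\int w^rdx_j)^{1/r}$. We have the identity

$$w^{r-1}\mathcal L_iw=\tfrac1r\partial_i^2(w^r)+(r_i-r)w^{r-2}(\partial_iw)^2 .$$

For $i=j$ its integral in $x_j$ is zero. For $i\ne j$ we apply it to both $w$ and $W$ and get

$$\int w^{r-1}\mathcal L_iw\,dx_j=W^{r-1}\mathcal L_iW+(r_i-r)\Big[\int w^{r-2}(\partial_iw)^2dx_j-W^{r-2}(\partial_iW)^2\Big].$$

The bracket is nonnegative by the Cauchy–Schwarz inequality. Also $W^{r-1}\partial_tW=\int w^{r-1}\partial_tw\,dx_j$.

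Suppose $w$ is a subsolution, that is, $\partial_tw\le\frac12\sum\mathcal L_iw$. If $r_j$ is the largest exponent, it follows that $W$ is a subsolution in the remaining variables. After $d$ such steps we find that $\|w\|_X$ is nonincreasing. In the same way, integrating a supersolution in the variable with the smallest exponent gives a supersolution. Hence $\|w\|_Y$ is nondecreasing for supersolutions.

For the difference, fix $0\le\tau<1$ and let

$$z=\Psi(w,\tilde w)=(w^2+\tilde w^2-2\tau w\tilde w)^{1/2}.$$

This is comparable to $w+\tilde w$ and is regular. With $\Psi_1,\Psi_2$ the partial derivatives of $\Psi$, we claim that

$$\mathcal L_iz-\Psi_1\mathcal L_iw-\Psi_2\mathcal L_i\tilde w\ge0 .$$

The left side is affine in $\theta_i$. At $\theta_i=0$ it is nonnegative because $\Psi$ is convex. At $\theta_i=1$ it equals

$$\frac{\tau w\tilde w}{z}\Big(\frac{\partial_iw}{w}-\frac{\partial_i\tilde w}{\tilde w}\Big)^2 .$$

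This proves the claim. So $z$ is a subsolution and $\|z\|_X$ is nonincreasing. Let $\tau\to1$. $\square$

**Lemma 3.4.** *Let $w$ be a regular solution on $[t_0,\infty)$, where $t_0>0$. Then $\|w(t)-cU_t\|_X\to0$ for some $c\ge\|w(t_0)\|_Y$.*

*Proof.* Fix $\varepsilon>0$. Let $0\le\chi\le1$ be a smooth compactly supported cutoff, and define $V_0$ by

$$V_0(x/t_0)=\chi(x)\log\big(w(t_0,x)/U_{t_0}(x)\big).$$

Let $V$ be the solution from Lemma 3.2. We use the Appell transformation and set

$$\tilde w=U_te^{\zeta},\qquad\zeta(t,x)=V\Big(\frac1{t_0}-\frac1t,\ \frac xt\Big).$$

Since $r_i\partial_i\log U_t=-x_i/t$, the function $\tilde w$ solves (2.3) exactly when

$$\partial_t\zeta+\frac xt\cdot\nabla\zeta=\frac12\Delta\zeta+H(\nabla\zeta).$$

This is (3.2) multiplied by $t^{-2}$. Thus $\tilde w$ is a solution. It is regular, because $V$ and its derivatives are bounded on $[0,1/t_0]\times\mathbb R^d$.

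We have $\tilde w(t_0)=w(t_0)^\chi U_{t_0}^{1-\chi}\le w(t_0)+U_{t_0}$. So $\|w(t_0)-\tilde w(t_0)\|_X<\varepsilon$ if $\chi=1$ on a large enough ball. With $c_\varepsilon=\exp V(1/t_0,0)$ we also have

$$|\tilde w(t)-c_\varepsilon U_t|\le C\,\frac{1+|x|}{t}\,U_t ,$$

and the right side has $X$ norm $O(t^{-1/2})$. Lemma 3.3 gives $\limsup\|w(t)-c_\varepsilon U_t\|_X\le\varepsilon$.

Therefore $c=\lim\|w(t)\|_X$ satisfies $|c-c_\varepsilon|\le\varepsilon$, and $\|w(t)-cU_t\|_X\to0$. By (3.3), $c$ is also the limit of the nondecreasing function $\|w(t)\|_Y$. $\square$

### 3.2 Estimates for the network

**Lemma 3.5.** *Under the hypotheses of Theorem 3.1, the following hold for $n\ge1$.*

1. *$\|u_n-q_R*u_n\|_2\le CRn^{-1/2}\|u_{\lfloor n/2\rfloor}\|_2$ for all $R\ge1$.*
2. *$\|u_n\|_{N,k}\le C_k(f)$ for all $k$, whenever $N\ge1$ and $n\le2N$.*
3. *$\|u_n\|_1\ge\|u_1\|_1>0$.*

*Proof.* (1) Let $E(u)=\int(1-e^{-|\omega|^2})|\hat u|^2d\omega$. This is a Gaussian average of $\frac12\|u-T_yu\|_2^2$ over $y$. Since $S$ is nonexpansive and commutes with translations, $E(u_j)$ is nonincreasing in $j$. By (3.1),

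$$\|u*G\|_2^2\le\|u\|_2^2-c_0E(u). \tag{3.4}$$

Hence $c_0E(u_j)\le\|u_j\|_2^2-\|u_{j+1}\|_2^2$. Summing over $\lfloor n/2\rfloor\le j\le n$ gives $E(u_n)\le Cn^{-1}\|u_{\lfloor n/2\rfloor}\|_2^2$. Now use $|1-\hat q(R\omega)|^2\le CR^2(1-e^{-|\omega|^2})$.

(2) Let $m=(1+|x|^2/N)^{k/2}$ and $a=\nabla m/m$. Then $|a|\le CN^{-1/2}$ and

$$\frac{m(x+y)}{m(x)}=1+y\cdot a(x)+O\big(N^{-1}|y|^2(1+|y|)^k\big).$$

Suppose $h=mu\in L^2$, and put $G_j=x_jG$. By the moment condition in (3.1),

$$m\,(u*G)=h*G+\sum_j(a_jh)*G_j+\mathcal R,\qquad\|\mathcal R\|_2\le CN^{-1}\|h\|_2 .$$

The middle sum has norm at most $CN^{-1/2}\|h\|_2$. The function $\langle\hat G,\hat G_j\rangle$ is bounded and Lipschitz, and its value at $0$ is $b_j=0$. Therefore

$$|\langle h*G,(a_jh)*G_j\rangle|\le CN^{-1/2}E(h)^{1/2}\|h\|_2 .$$

Expanding the square and using (3.4), we get

$$\|m\,Su\|_2^2\le\Big(1+\frac CN\Big)\|h\|_2^2-c_0E(h)+\frac{C}{\sqrt N}E(h)^{1/2}\|h\|_2\le\Big(1+\frac{C'}N\Big)\|mu\|_2^2 .$$

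Iterate this at most $2N$ times, and note that $\|f\|_{N,k}\le\|f\|_{1,k}$.

(3) By (2.4) and convexity, $\mathcal N(y)\ge\langle y,e\rangle$ for all real $y$. Hence $u_{n+1}\ge u_n*\phi$. Integrate, using $\int\phi=1$ and the fact that $u_n$ is nonnegative and, by (2), integrable. $\square$

### 3.3 Proof of Theorem 3.1

We argue on dyadic ranges of depth, in the spirit of the renormalization method of [5]. Below, $N$ and $N'$ are powers of two, constants may depend on $f$, and

$$a_N=N^\beta\|u_N\|_2 .$$

*Step 1: approximation on one range.* Let $\delta=(s-2)/(2s+2)$ and $R=N^{1/2-\delta}$, so that $RN^{-1/2}=NR^{-s}=N^{-\delta}$. The function $q_R*u_N$ is positive and rapidly decreasing. Because $u_N\ge0$ and $|D^kq|\le C_kq$, it satisfies

$$|D^k\log(q_R*u_N)|\le C_kR^{-k}\qquad(k\ge1).$$

Apply Lemma 3.2 in the variables $x/R$ and $(t-N)/R^2$. We obtain a solution $w_N$ of (2.3) on $[N,\infty)$ with $w_N(N)=q_R*u_N$ and $\Lambda\le C/R$. All derivatives of $\log w_N$ are bounded, so $w_N$ is regular.

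For the weight $m$ of Lemma 3.5, the inequalities $\theta_i\le1$ give

$$\frac d{dt}\int m^2w_N^2\le\frac12\int m^2\Delta(w_N^2)=\frac12\int\Delta(m^2)\,w_N^2 .$$

Taking $m=1$ shows that $\|w_N(t)\|_2\le\|u_N\|_2$. In general $\Delta(m^2)\le CN^{-1}m^2$, and $\|q_R*u_N\|_{N,k}\le C\|u_N\|_{N,k}$ because $R\le\sqrt N$. Hence $\|w_N(t)\|_{N,k}\le C_k$ for $N\le t\le2N$.

Let $N\le n\le2N$ and $h=u_n-w_N(n)$. By (2.1), Lemma 2.2 and Lemma 3.5(1),

$$\|h\|_2\le\|u_N-q_R*u_N\|_2+CNR^{-s}\|u_N\|_2\le CN^{-\delta}\|u_{N/2}\|_2 .$$

For $\lambda\ge1$ and $k\ge d$ we have $\|h\|_{N,d}\le\lambda^d\|h\|_2+\lambda^{d-k}\|h\|_{N,k}$, and $\|h\|_{N,k}\le C_k$. Choose $\lambda^d=N^{\delta/2}$ and use (3.3). For every $K$ we obtain

$$\varepsilon_N:=\max_{N\le n\le2N}\|u_n-w_N(n)\|_X\le CN^{-\delta/2}a_{N/2}+C_KN^{-K}. \tag{3.5}$$

*Step 2: the upper bound.* Following Nash [14], we split $u_N$ into a mollified part and a remainder. Use (3.3) and Lemma 3.5(1), with a small multiple of $\sqrt N$ as the radius. For every $\eta>0$ and all large $N$, this gives

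$$a_N\le\eta\,a_{N/2}+C_\eta\|u_N\|_Y . \tag{3.6}$$

Convolution with $q_R$ does not increase the $X$ norm. So Lemma 3.3 gives

$$\|u_{2N}\|_X\le\|w_N(N)\|_X+\varepsilon_N\le\|u_N\|_X+\varepsilon_N. \tag{3.7}$$

Let $Z_N$ be the largest of the numbers $1$, $a_{N'}$ and $2C_{1/2}\|u_{N'}\|_X$ with $N'\le N$. By (3.5) and (3.7),

$$2C_{1/2}\|u_{2N}\|_X\le(1+CN^{-\delta/2})Z_N .$$

By (3.6) with $\eta=1/2$, the same bound holds for $a_{2N}$ when $N$ is large. Thus $Z_{2N}\le(1+CN^{-\delta/2})Z_N$, and $Z_N$ is bounded. As $\|u_n\|_2$ is nonincreasing, we conclude that

$$\|u_n\|_2=O(n^{-\beta}),\qquad\sigma_N:=2\sum_{N'\ge N}\varepsilon_{N'}=O(N^{-\delta/2}).$$

*Step 3: the profile.* The solutions $w_N$ and $w_{2N}$ are within $\varepsilon_N+\varepsilon_{2N}$ of each other in $X$ at time $2N$. By Lemma 3.3 they remain so afterwards. Adding these bounds gives

$$\|u_n-w_N(n)\|_X\le\sigma_N\qquad\text{for all }n\ge N .$$

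Let $c_N$ be the constant that Lemma 3.4 assigns to $w_N$. Then $\limsup_n\|u_n-c_NU_n\|_X\le\sigma_N$. So $c_N$ converges to some $c\ge0$ with $|c-c_N|\le\sigma_N$, and $\|u_n-cU_n\|_X\to0$.

To return to $L^2$, let $h=u_n-cU_n$ and $R=\eta\sqrt n$. Lemma 3.5(1), Step 2 and the explicit form of $U_n$ give $\|h-q_R*h\|_2\le C\eta\,n^{-\beta}$ for large $n$. By (3.3), $\|q_R*h\|_2=o(n^{-\beta})$. As $\eta$ is arbitrary, $\|h\|_2=o(n^{-\beta})$.

*Step 4: the constant is positive.* Suppose $c=0$. By Lemma 3.4,

$$\|u_N\|_Y\le\|w_N(N)\|_Y+\varepsilon_N\le c_N+\varepsilon_N\le2\sigma_N .$$

If $a_N=O(N^{-\lambda})$ for some $\lambda\ge0$, then (3.5) gives $\sigma_N=O(N^{-\lambda-\delta/2})$. Using (3.6) with $\eta<2^{-\lambda-\delta/2}$, we get $a_N=O(N^{-\lambda-\delta/2})$. Starting from $\lambda=0$, we see that $\|u_N\|_2$ decays faster than every power of $N$. By the Cauchy–Schwarz inequality and Lemma 3.5(2),

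$$\|u_N\|_1\le CN^{d/4}\|u_N\|_{N,d}\le CN^{d/4}\|u_N\|_2^{1/2}\|u_N\|_{N,2d}^{1/2}\to0 .$$

This contradicts Lemma 3.5(3). Hence $c>0$. $\square$

**Remark 3.6.** In both theorems the Lipschitz constant of $S^n$ is exactly one. Indeed, $S0=0$, and for fixed $n$ Lemma 2.2 gives $\|S^nU_t\|_2/\|U_t\|_2\to1$ as $t\to\infty$. So the bound of [1] is sharp at every depth, although in Theorem 3.1 each fixed pair of localized inputs is contracted to distance $O(n^{-\beta})$.

**Remark 3.7.** Under (3.1), the critical case is the only one without exponential contraction. Suppose $\mathcal N(\hat G(0))<1$. Since $\|f*G-f\hat G(0)\|_2^2\le CE(f)$, every $f$ with $\|f\|_2=1$ satisfies

$$\|Sf\|_2\le\min\Big\{\mathcal N(\hat G(0))+CE(f)^{1/2},\ \big(1-c_0E(f)\big)^{1/2}\Big\}.$$

This is bounded away from one, so $S$ is a strict contraction by (2.1).

## 4. Examples of computing the decay exponent

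### 4.1 Haar filters

Let $d=1$, $\varphi=\mathbf 1_{[0,1)}$ and $\psi=\mathbf 1_{[0,1/2)}-\mathbf 1_{[1/2,1)}$. Write $f_\lambda(x)=\lambda f(\lambda x)$ and $\operatorname{sinc}\omega=\sin(\pi\omega)/(\pi\omega)$. We use

$$|\hat\psi(\omega)|^2=\operatorname{sinc}^2(\omega/2)-\operatorname{sinc}^2\omega,\qquad\int x\,\psi_\lambda(x)\,dx=-\frac1{4\lambda}.$$

*The full bank.* Take $\varphi$ and all $\psi_{2^j}$ with $j\ge0$, and let $p=2$. This is a Parseval frame with $b=1/2$ and $A=1/12$. By Theorem 2.1, $(S^nf)^2$ is asymptotic in $L^1$ to $\|f\|_2^2$ times the normal density with mean $n/2$ and variance $n/12$.

*The truncated bank.* Keep $\varphi$ and the wavelets with $0\le j<J$. Then $|\hat G|^2=\operatorname{sinc}^2(2^{-J}\omega)$, so Theorem 3.1 applies. We find

$$\theta=1-4^{-J},\qquad\beta=\frac1{4(2\cdot4^J-1)} .$$

For $J=0,1,2,3$ the exponents are $\frac14,\frac1{28},\frac1{124},\frac1{508}$. The first is the linear rate.

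*The bank of [1, Section 4.1].* The filters are $\varphi_{1/8},\psi,\psi_{1/2},\psi_{1/4}$. Here

$$|\hat G(\omega)|^2=\operatorname{sinc}^2(\omega/2)-\operatorname{sinc}^2(4\omega)+\operatorname{sinc}^2(8\omega)\le\operatorname{sinc}^2(\omega/2),$$

so (3.1) holds. We have $b=4$, $A=16/3$ and $B^0=21/16$. For $p=2$, Theorem 3.1 gives

$$S^nf(x)\approx c(f)\,n^{-128/319}\exp\Big(-\frac{24(x-4n)^2}{319\,n}\Big),\qquad\beta=\frac{193}{1276},$$

with relative error tending to zero in $L^2$. For every $p>2$, including aggregation by the maximum, the same filters give $\beta=1/4$. The exponent is thus discontinuous at $p=2$.

For $p=2$ this layer is not monotone on positive functions. The kernel $\sum_lg_l(y)g_l(y')$ of the quadratic form $(Sf)^2$ is negative for $y\in(0,\frac12)$ and $y'\in(\frac12,1)$.

### 4.2 Gaussian filters

Let $p=2$, and take the filters $\gamma_1$ and $\sqrt{\theta_i}\,\partial_i\gamma_1$ for $1\le i\le d$, with arbitrary $\theta_i\in[0,1)$. With $\xi=2\pi\omega$,

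$$|\hat G|^2=e^{-|\xi|^2}\Big(1+\sum_i\theta_i\xi_i^2\Big).$$

So (3.1) holds, $A=I$ and $B=\operatorname{diag}(\theta_i)$. Every $\beta\in(0,d/4]$ is obtained in this way. The width of the profile is always of order $\sqrt n$, but its height is not determined by dimensional analysis. In the terminology of Barenblatt [2], this is self-similarity of the second kind.

Finally, let $1\le p\le2$ and $g_l=L^{-1/p}\,T_{x_l}\gamma_1$. This layer is a smoothing followed by $p$-norm pooling over the points $x_1,\dots,x_L$. It is critical, and $|\hat G|=\hat\gamma_1$. If $\Xi$ is the covariance matrix of the points, then $A=I+\Xi$ and $B=(p-1)\Xi$. Hence

$$\beta=\frac12\operatorname{tr}\big((I+\Xi)(I+p\,\Xi)^{-1}\big)-\frac d4 .$$

Average pooling always gives the linear rate $d/4$. Pooling with $p=2$ over a window that is wide in every direction gives an exponent close to zero.
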